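# Improved Separations between Kernels and Similarity Functions under Margin Violations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum and Srebro (2008) showed that the parities on $d$ bits have a similarity function of margin 1, but no large-margin kernel with hinge-loss $0.5$. They asked what happens when one counts margin violations instead. The best known lower bound, due to Wunderlich (2026), is that violation rate $1/3$ forces the margin down to $2^{-\Omega(d^{1/4})}$. We strengthen this in two ways.

First, every kernel has violation rate at least
$$\frac12-O\!\left(\frac{\log(2/\gamma)\,\log(d/\gamma)\,\log d}{\sqrt d}\right)$$
at margin $\gamma$ on some parity. For inverse-polynomial margins this is optimal up to logarithmic factors: the best advantage over guessing is $\tilde\Theta(1/\sqrt d)$, and the linear kernel attains it. Second, violation rate $\epsilon\in[2^{-d},1/3]$ forces the margin down to $2^{-\Omega(d^{1/4}\sqrt{\log(1/\epsilon)})}$.

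Like Wunderlich's bound, ours rely on a cited theorem of OpenAI on tensors placed in the plane. The new ingredient is a lower bound for matrix-valued rational functions that charges only for their size per dimension.

## 1 Introduction

A kernel is good for a class of targets if it gives each of them a large-margin linear separator. Balcan, Blum and Srebro (2008) proved that this can be far more demanding than having a good similarity function. Under a sufficiently unconcentrated distribution, any $n$ functions have a common similarity function of margin 1. If the functions are pairwise uncorrelated, however, no kernel achieves hinge-loss $0.5$ at margin $8/\sqrt n$ on all of them. Their basic example is the class of $n=2^d$ parities under the uniform distribution.

The hinge-loss charges a wrong prediction in proportion to its size. Their bound therefore leaves room for kernels that are right on most examples and badly wrong on the rest, and they asked whether it extends to margin violations. Linial and Shraibman (2009) and Kamath et al. (2020) relate questions of this kind to lower bounds in communication and circuit complexity.

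The literal extension is false. Building on the interpolation argument of Alman and Williams (2017), Wunderlich (2026) obtains margin $2^{-O(\sqrt{d\log d})}$ for parities at any constant average violation rate. He also proves the best known lower bound: violation rate $1/3$ forces $\gamma\le 2^{-\Omega(d^{1/4})}$. His proof uses a geometric theorem on tensors due to OpenAI (2026), from the same line of work that underlies the rigidity bounds of Cao et al. (2026).

In this work we study how the margin trades off against the violation rate, and we improve the lower bound at both ends.

First, we extend it to violation rates approaching $1/2$ (Theorem 11). At margin $1/\mathrm{poly}(d)$, the fraction of examples on which a kernel meets the margin is at most $1/2+O(\log^3 d/\sqrt d)$ for some parity. The linear kernel already achieves $1/2+\Omega(1/\sqrt d)$ for every parity (Theorem 13). So at these margins the question is settled for parities, up to logarithmic factors.

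Second, we show that violation rate $\epsilon\in[2^{-d},1/3]$ forces $\log(2/\gamma)=\Omega(d^{1/4}\sqrt{\log(1/\epsilon)})$ (Theorem 12). The earlier bounds were Wunderlich's $\Omega(d^{1/4})$ and the $\Omega(\log(1/\epsilon))$ that follows from the hinge-loss argument. Ours exceeds both by an unbounded factor whenever $\epsilon\to0$ and $\log(1/\epsilon)=o(\sqrt d)$.

We do not improve the exponent $1/4$ at a fixed violation rate. Also, our results concern parities, and we do not obtain them for arbitrary uncorrelated classes.

The proof follows Wunderlich in replacing the sign of a score by a rational function of it. The difficulty is to amplify a small advantage $a$. Averaging takes $1/a^2$ random translates of the scores, each with its own denominator, and would give a bound of only about $d^{-1/4}$ on $a$. We instead put many translates on the diagonal of a matrix and compress it to a random subspace of half the dimension. For one of the two labels, the advantage forces an approximate null space of relative dimension $a$. Only $O(1/a)$ such null spaces are needed to span everything. To benefit from this, we prove a lower bound for matrix-valued rational functions in which the dimension of the matrices is almost free.

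**Structure of this paper:** Section 2 fixes notation and states the cited theorem. Section 3 introduces rational representations. Section 4 proves that parities have no small one, and Section 5 builds a small one from any advantage. Section 6 derives the separation results and the matching construction. Appendix A proves a lemma on tensor powers.

## 2 Background and Notation

Logarithms are to base two. The letters $c,C$ denote positive absolute constants that may change from line to line. A kernel is a function $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi(x)\|\le1$. We use the following definitions from Balcan et al. (2008).

**Definition 1** *A kernel is $(\epsilon,\gamma)$-good for a target $f$ if some $\beta$ with $\|\beta\|\le 1$ satisfies $\Pr_x[f(x)\langle\phi(x),\beta\rangle\ge\gamma]\ge1-\epsilon$.*

**Definition 2** *A pairwise function $K$ with values in $[-1,1]$ is an $(\epsilon,\gamma,\tau)$-good similarity function for $f$ if there is a probabilistic set $R$ of mass at least $\tau$ such that $\mathbf E_{x'}[f(x)f(x')K(x,x')\mid x'\in R]\ge\gamma$ for a $1-\epsilon$ fraction of the points $x$.*

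Throughout, $d\ge2$, $0<\gamma\le1$, and $x$ is uniform on $\{0,1\}^d$. The parities are $f_y(x)=H(x,y)=(-1)^{x\cdot y}$ for $y\in\{0,1\}^d$. The *translates* of a real matrix $Q(x,y)$ are
$$Q^{u,v}(x,y)=(-1)^{u\cdot y+x\cdot v+u\cdot v}\,Q(x\oplus u,y\oplus v).$$
They have the same rank as $Q$, and
$$H(x,y)\,Q^{u,v}(x,y)=H(x\oplus u,y\oplus v)\,Q(x\oplus u,y\oplus v).\tag{2.1}$$
This random self-reduction is from Alman and Williams (2017).

We now state the cited theorem. A *placed tensor* is a complex tensor whose legs are assigned to points of the Euclidean plane, called sites. Legs at the same site are grouped together. A *wire* with $q$ labels is the tensor $\sum_{i=1}^q e_i\otimes e_i$ with one leg at each of two sites.

An *$\ell$-bit operator* is a linear operator on $\mathbb C^{2^\ell}\otimes\mathbb C^{2^\ell}$. We call the two factors its left and right registers. It is placed on a rectangle with its inputs at the top corners, its outputs at the bottom corners, and its left register on the left. The swap $Y_\ell$ maps $e_x\otimes e_y$ to $e_y\otimes e_x$, so it consists of two wires along the diagonals.

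**Theorem 3 (OpenAI, 2026, as stated by Wunderlich, 2026, Section 3)** *There is a function $\mathcal P$ from placed tensors to $\mathbb R\cup\{-\infty\}$ with the following properties.*

1. *A wire with $q$ labels between $p$ and $p'$ has value $\|p-p'\|\log q$. Also $\mathcal P(T\otimes T')\le\mathcal P(T)+\mathcal P(T')$.*
2. *Applying a linear map at each site does not increase $\mathcal P$. This includes contracting two legs at a common site. Nonzero scalars and one-dimensional legs do not affect $\mathcal P$, and $\mathcal P(0)=-\infty$.*
3. *If $T_1,\dots,T_q$ have the same format, on sites whose convex hull has semiperimeter $\Delta>0$, then $\mathcal P(\sum_iT_i)\le\max_i\mathcal P(T_i)+\Delta\log q$.*
4. *Let $X$ be an $\ell$-bit operator, $\ell\ge1$, on a rectangle of height $3$ and width $0<w\le1$. If its entries lie in $2^{-6\ell}\mathbb Z$ and $\|X-Y_\ell\|_F\le\|Y_\ell\|_F/64$, then $\mathcal P(X)\ge2\ell\sqrt{9+w^2}-32$.*

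Property 4 is Wunderlich's Lemma 3.1 with its divisible error term set to zero. He derives it from Theorems 5.8 and 8.1 of OpenAI's preprint. We use Theorem 3 as a black box. Everything else that we quote in the proofs is standard.

## 3 Rational Representations

Let $\mathcal L$ be a $\mathbb Q$-linear space of $\mathbb Q$-valued functions of $(x,y)$ that contains the constants. We say that $\mathcal L$ has *rank at most $r$* if there are real functions $v_1,\dots,v_r$ such that every member of $\mathcal L$ has the form $\sum_iu_i(x)v_i(y)$.

**Definition 4** *A function $F(x,y)$ with values in $M\times M$ matrices has **size** at most $s$ over $\mathcal L$ if*
$$F(x,y)=B\,A(x,y)^{-1}B',$$
*where $B,B'$ are constant rational matrices, and $A(x,y)$ is an $s\times s$ matrix with entries in $\mathcal L$ that is invertible for all $x,y$.*

This is the usual realization of a rational function by a linear system, and it has the usual closure properties.

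**Lemma 5** *Constant rational $M\times M$ matrices have size at most $M$. Sizes are subadditive under sums and direct sums, and do not grow under multiplication by constant rational matrices. If $F$ has size $s$ and is everywhere invertible, then $F^{-1}$ has size at most $s+M$. Finally, let $Q\in\mathcal L$, and let $\rho$ be a ratio of two rational polynomials of degree $D$ whose denominator has no real root. Then $\rho(Q)$ has size at most $D+1$.*

**Proof:** Constants are immediate, and sums and direct sums use block-diagonal $A$. By the Schur complement formula, $-F^{-1}$ is the lower right block of $\begin{pmatrix}A&B'\\B&0\end{pmatrix}^{-1}$. For the last claim, write $\rho(z)=\rho(\infty)+b(zI-A_0)^{-1}b'$, where $A_0$ is the companion matrix of the denominator. ■

The quantity that matters is the size divided by $M$. We will show that it is at least about $\sqrt d/\log r$ if $F$ approximates $H(x,y)I$. We will then show that an advantage $a$ yields such an $F$ for which it is about $1/a$.

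## 4 Parities Have No Small Representation

Fix $0<w\le1$. The *excess* $\mathrm{ex}(X)$ of an $\ell$-bit operator is the supremum of $\mathcal P(X)-2\ell$ over its placements on rectangles of height $1$ and width $w$. A *product operator* is a tensor product of operators on the two registers. The *Schmidt rank* of an operator is the least number of product operators that sum to it.

The three networks in the next lemma are those of Wunderlich (2026, Lemma 5.2); see also Cao et al. (2026). We need them for operators that are not diagonal.

**Lemma 6** *For $\ell$-bit operators the following hold.*

1. *Multiplying by a product operator on either side does not increase the excess. Also $\mathrm{ex}(X_1+\dots+X_q)\le\max_i\mathrm{ex}(X_i)+2\log q$.*
2. *If $V$ has Schmidt rank at most $R$, and $Z$ acts on only $\ell'$ bits of each register, then $\mathrm{ex}(VZ)\le w\log R+\ell'w^2$.*
3. *If $X$ has matrix rank at most $2^{2\ell-s}$, then $\mathrm{ex}(X)\le2\ell w^2-s/2$.*

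**Proof:** Part 1 follows from properties 2 and 3 of Theorem 3.

For part 2, send the untouched bits down the two sides, at cost $2(\ell-\ell')$. Join each corner to the center by a wire of $\ell'$ bits, and insert the coefficients of $Z$ by a linear functional at the center. These four wires cost $2\ell'\sqrt{1+w^2}\le2\ell'+\ell'w^2$. A wire with $R$ labels along the bottom edge lets the bottom corners apply $V$.

For part 3, factor $X$ through a space of dimension at most $2^{2\ell-s}$. Put the two factors on the vertical axis of the rectangle, at heights $3/4$ and $1/4$. Join them to each other, and join each to its two nearest corners. The total cost is at most
$$\tfrac12(2\ell-s)+4\ell\sqrt{1/16+w^2/4}\le2\ell+2\ell w^2-s/2.\qquad■$$

Let $S_\ell$ be the diagonal $\ell$-bit operator that multiplies $e_x\otimes e_y$ by $(-1)^{x\cdot y}$. As in Wunderlich's proof, three uses of $S_\ell$ give the swap. This yields a lower bound for any operator correlated with $S_\ell$.

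**Lemma 7** *Let $X$ be an $\ell$-bit operator with rational entries and operator norm at most $1$. If $\mu=4^{-\ell}\operatorname{tr}(S_\ell X)>0$, then*
$$\mathrm{ex}(X)\ge\ell w^2/10-8\log(1/\mu)-31.$$

**Proof:** Write $S=S_\ell$ and $Y=Y_\ell$. For uniformly random $u,v\in\{0,1\}^{2\ell}$, let $\sigma e_z=(-1)^{v\cdot z}e_{z\oplus u}$. Both $\sigma$ and $S\sigma S$ are orthogonal product operators. Moreover $\mathbf E[\sigma Z\sigma^{-1}]=4^{-\ell}\operatorname{tr}(Z)I$ for every $Z$. Hence the random operator
$$(S\sigma S)X\sigma^{-1}=S\sigma(SX)\sigma^{-1}$$
has mean $\mu S$, norm at most $1$, and excess at most $\mathrm{ex}(X)$. Let $X_1,X_2,X_3$ be independent copies of it.

Let $W$ be the orthogonal Walsh–Hadamard matrix of order $2^\ell$. Conjugating $S$ by $I\otimes W$ gives the operator that adds the left register to the right one modulo 2. Conjugating by $W\otimes I$ gives the opposite addition. Three alternating additions give the swap. Therefore
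$$T=(I\otimes W)X_3(I\otimes W)\cdot(W\otimes I)X_2(W\otimes I)\cdot(I\otimes W)X_1(I\otimes W)$$
has mean $\mu^3Y$. Its entries are rational, and $\|T\|_F\le\|Y\|_F$. Stacking three rectangles shows that $\mathcal P(T)\le6\ell+3\,\mathrm{ex}(X)$ on a rectangle of height 3.

Let $Y'$ be the average of $q=\lceil2^{14}\mu^{-6}\rceil\le 2^{15}\mu^{-6}$ independent copies of $T/\mu^3$. Then $\mathbf E\|Y'-Y\|_F^2\le2^{-14}\|Y\|_F^2$. Fix an outcome with $\|Y'-Y\|_F\le\|Y\|_F/128$. By property 3,
$$\mathcal P(Y')\le6\ell+3\,\mathrm{ex}(X)+4\bigl(15+6\log(1/\mu)\bigr).\tag{4.1}$$

Since $Y'$ is rational, multiplying it by a suitable scalar arbitrarily close to $1$ makes its entries dyadic. We do so, keeping the relative error below $1/64$. For large $\ell'$, property 4 then applies to $Y'\otimes Y_{\ell'}$. By property 1, the factor $Y_{\ell'}$ adds at most $2\ell'\sqrt{9+w^2}$ to the value. Thus
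$$\mathcal P(Y')\ge2\ell\sqrt{9+w^2}-32\ge6\ell+0.3\,\ell w^2-32.$$
Comparing this with (4.1) proves the lemma. ■

To clear scalar denominators in a tensor power, Wunderlich discards the words in which some input pair occurs too often. For matrices we instead discard the representations of $GL_m$ whose Young diagram has a long first row. Fix the constant $\Gamma=2^{200001}$. The following lemma is proved in Appendix A.

**Lemma 8** *Fix $m$, let $t$ be a sufficiently large multiple of $200m$, and put $h=\Gamma t/m$. There is an orthogonal projection $\Pi$ on $(\mathbb C^m)^{\otimes t}$, with rational entries, such that:*

1. *$\operatorname{rank}\Pi\ge m^t/2$.*
2. *For an $m\times m$ matrix $G$, each entry of $G^{\otimes t}\Pi$ is a fixed linear combination of products of at most $h$ minors of $G$.*
3. *$\Pi=E+\sum_JZ_J$, where $J$ ranges over the sets of $t/200$ tensor factors, $Z_J$ acts only on the factors in $J$, and $\operatorname{rank}E\le m^t2^{-800t}$.*

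We can now prove the lower bound on representations.

**Theorem 9** *Let $M$ be a power of two and $D$ a positive integer. Let $F$ be an $M\times M$ matrix function of size at most $DM$ over a space of rank at most $r$. Suppose that for all $x,y$ the matrix $H(x,y)F(x,y)$ is symmetric with eigenvalues in $[1/2,1]$. Then*
$$D\log(2rM)\ge c\sqrt d.$$

**Proof:** We may assume $d\ge200$. By padding, we may also assume that $A$ in Definition 4 has order exactly $DM$. Put $\ell=d+\log M$, $m=4^\ell$ and $w=\sqrt{200/\ell}$.

Index the left register by $(x,i)$ and the right one by $(y,j)$, where $i,j\in\{0,1\}^{\log M}$. Let $G$ be the $\ell$-bit operator that applies $F(x,y)$ to the index $i$ and then multiplies by $(-1)^{i\cdot j}$. Then $S_\ell G$ is block diagonal with blocks $H(x,y)F(x,y)$. So
$$\tfrac12I\preceq S_\ell G\preceq I.\tag{4.2}$$

Take $t,h,\Pi$ from Lemma 8, and consider the $\ell t$-bit operator $X=G^{\otimes t}\Pi$. It is rational and has norm at most 1. By (4.2) and part 1 of Lemma 8,
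$$m^{-t}\operatorname{tr}(S_{\ell t}X)=m^{-t}\operatorname{tr}\bigl((S_\ell G)^{\otimes t}\Pi\bigr)\ge2^{-t-1}.$$
Since $\ell tw^2=200t$, Lemma 7 gives
$$\mathrm{ex}(X)\ge12t-39.\tag{4.3}$$

We next show that $X=V\Pi$ for an operator $V$ of small Schmidt rank. Let $\mathbf A$ be the block-diagonal operator that applies $A(x,y)$ to a left index with $DM$ values, leaving $x,y,j$ unchanged. Its order is $Dm$, and $I-\mathbf A$ has Schmidt rank at most $r+1\le2r$.

Define $G(z)$ by replacing $\mathbf A^{-1}$ in the expression for $G$ with $(I-z(I-\mathbf A))^{-1}$. Then $G(1)=G$. In the power series $G(z)=\sum_kG_kz^k$, the coefficient $G_k$ has Schmidt rank at most $M(2r)^k$. Here the factor $M$ accounts for the sign $(-1)^{i\cdot j}$.

Let $p(z)=\det(I-z(I-\mathbf A))$. This polynomial has degree at most $Dm$, and $p(1)\ne0$. By Jacobi's identity, $p(z)$ times any minor of $(I-z(I-\mathbf A))^{-1}$ is, up to sign, a minor of $I-z(I-\mathbf A)$. By the Cauchy–Binet formula, $p(z)$ times any minor of $G(z)$ is therefore a polynomial of degree at most $Dm$. Part 2 of Lemma 8 now shows that
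$$p(z)^h\,G(z)^{\otimes t}\,\Pi$$
is a polynomial of degree at most $N=Dmh=\Gamma Dt$. It thus equals its own power series truncated at degree $N$.

Evaluate this truncation at $z=1$ and divide by $p(1)^h$. We obtain $X=V\Pi$, where $V$ is a linear combination of the operators $G_{k_1}\otimes\dots\otimes G_{k_t}$ with $k_1+\dots+k_t\le N$. There are at most $2^{N+t}$ of these. So $V$ has Schmidt rank at most $R=2^{N+t}M^t(2r)^N$, and
$$\log R\le3\Gamma Dt\log(2rM).$$

Finally, write $X=VE+\sum_JVZ_J$ using part 3 of Lemma 8. This sum has at most $2^t$ terms. By Lemma 6,
$$\mathrm{ex}(VZ_J)\le w\log R+t,\qquad \mathrm{ex}(VE)\le400t-400t=0,$$
and hence $\mathrm{ex}(X)\le w\log R+3t$. Comparing with (4.3) and letting $t\to\infty$ gives $\Gamma wD\log(2rM)\ge3$. Since $w\le\sqrt{200/d}$, the theorem follows. ■

## 5 An Advantage Yields a Small Representation

The next theorem bounds the advantage of any low-rank matrix of scores. It places no restriction on the entries outside the stated event.

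**Theorem 10** *Let $Q$ be a real $2^d\times2^d$ matrix of rank at most $r$. Let $U\ge1$ and $0<a\le1/2$, and suppose that*
$$\Pr_{x,y}\bigl[1\le H(x,y)Q(x,y)\le U\bigr]\ge\tfrac12+a.$$
*Then*
$$\frac a{\log(1/a)}\le\frac{C\log(2U)\log(rd)}{\sqrt d},\qquad\text{and so}\qquad a\le\frac{C\log(2U)\log(rd)\log d}{\sqrt d}.$$

**Proof:** Both claims are trivial if $a<2/d$. Otherwise the second follows from the first, and after decreasing $a$ by a factor of at most two we may assume that $a\ge1/d$ is a power of $1/2$. We may also assume that $Q$ is rational. To arrange this, perturb the factors in a rank factorization, double the result, and replace $U$ by $4U$.

*Translates.* Let $M$ be the least power of two with $M\ge200d/a^2$, and draw $2M$ independent random translates $Q_1,\dots,Q_{2M}$ of $Q$. By (2.1) and Hoeffding's inequality, the following statement fails at a given $(x,y)$ with probability at most $e^{-a^2M}$:
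$$1\le H(x,y)Q_j(x,y)\le U\quad\text{for at least }(1+a)M\text{ indices }j.\tag{5.1}$$
Fix translates for which (5.1) holds at every $(x,y)$. Together with the constants, they span a space $\mathcal L$ of rank at most $2Mr+1$.

*Rounding the scores.* Put $\lambda=2^{-18}a^3$. We use the rational function of Newman (1964), in the form given by Beigel et al. (1995). Let $k$ be the least integer with $9^{-k}\le\lambda/9$, and set
$$\Phi(z)=\prod_{i=0}^{\lceil\log U\rceil}(z+2^i)^{2k},\qquad\rho(z)=\frac{\Phi(z)}{\Phi(z)+\Phi(-z)}.$$
The denominator has no real root, and $0\le\rho\le1$ on $\mathbb R$. Every $z\in[1,U]$ is within a factor of two of some $2^i$, so $\Phi(-z)/\Phi(z)\le9^{-k}$. Thus $\rho\ge1/2$ on $[1,U]$, and $\rho\le\lambda/9$ on $[-U,-1]$. The degree of $\rho$ is $D_0=O(\log(2U)\log(1/a))$.

*Amplification.* Let $T=4/a$, and let $G_1,\dots,G_T$ be independent $2M\times M$ standard Gaussian matrices. Define the following symmetric matrices, all functions of $(x,y)$:
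$$N_i=\frac1M\,G_i^{\mathsf T}\operatorname{diag}\bigl(\rho(Q_1),\dots,\rho(Q_{2M})\bigr)G_i,\qquad Z=\sum_{i=1}^T\Bigl(I+\frac{N_i}\lambda\Bigr)^{-1}.$$
We claim that with positive probability, for all $(x,y)$,
$$300Z\prec\tfrac13I\ \text{ if }H(x,y)=1,\qquad300Z\succ3I\ \text{ if }H(x,y)=-1.\tag{5.2}$$

We use the standard bounds on the singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ (Davidson & Szarek, 2001). Each of $s_{\min}\ge\sqrt p-\sqrt q-s$ and $s_{\max}\le\sqrt p+\sqrt q+s$ fails with probability at most $e^{-s^2/2}$. Fix $(x,y)$.

Suppose first that $H(x,y)=1$. By (5.1), some $(1+a)M$ rows of $G_i$ have weight at least $1/2$. Take $s=a\sqrt M/5$. Since $\sqrt{1+a}-1\ge2a/5$, these rows have least singular value at least $a\sqrt M/5$. So $N_i\succeq(a^2/50)I$ for every $i$, and
$$300Z\preceq300\cdot\frac4a\cdot\frac{50\lambda}{a^2}\,I\prec\tfrac13I.$$

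Now suppose that $H(x,y)=-1$. Choose a set of exactly $(1-a)M$ indices outside which all weights are at most $\lambda/9$. Let $N_i'$ be the contribution of these rows to $N_i$. Let $P_i$ be the orthogonal projection onto the vectors orthogonal to these rows of $G_i$. Taking $s=\sqrt M/2$ gives $\|G_i\|\le3\sqrt M$, so $N_i\preceq N_i'+\lambda I$. Inversion reverses the order on positive definite matrices, so
$$(I+N_i/\lambda)^{-1}\succeq(2I+N_i'/\lambda)^{-1}\succeq\tfrac12P_i.$$

The ranges of the $P_i$ are independent uniformly random subspaces of dimension $aM$. They are therefore distributed as the column spaces of independent $M\times aM$ Gaussian matrices $G_i'$. Take $s=\sqrt M/2$ again. Then $\|G_i'\|\le3\sqrt M$ for every $i$, and the $M\times4M$ matrix $[G_1'\cdots G_T']$ has least singular value at least $\sqrt M/2$. Hence
$$\sum_iP_i\succeq\frac1{9M}\sum_iG_i'G_i'^{\mathsf T}\succeq\frac1{36}I,\qquad\text{and so}\qquad300Z\succeq\frac{300}{72}I\succ3I.$$

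In either case we used at most $2T+1\le8d+1$ events. Each fails with probability at most $e^{-a^2M/50}\le e^{-4d}$. Since $4^d(8d+1)e^{-4d}<1$, the claim follows. The inequalities (5.2) are strict, so we can fix rational matrices $G_i$ that satisfy them.

*The representation.* Let $F=2(I+300Z)^{-1}-I$. By (5.2) and $Z\succeq0$, all eigenvalues of $H(x,y)F(x,y)$ lie in $[1/2,1]$. By Lemma 5, each $N_i$ has size at most $2M(D_0+1)$ over $\mathcal L$. So $F$ has size at most $DM$, where
$$D=T(2D_0+4)+3=O\bigl(a^{-1}\log(1/a)\log(2U)\bigr).$$
Theorem 9 gives $D\log(2(2Mr+1)M)\ge c\sqrt d$. As $M\le400d^3$, this is the first claim. ■

## 6 Separation Results

The parities have a common $(0,1,2^{-d-1})$-good similarity function (Balcan et al., 2008, Theorem 14). In contrast, we now show that a kernel must violate any moderately large margin on almost half of the examples.

**Theorem 11 (Main)** *If a kernel is $(\epsilon,\gamma)$-good for every parity on $d$ bits, then*
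$$\epsilon\ge\frac12-\frac{C\log(2/\gamma)\,\log(d/\gamma)\,\log d}{\sqrt d}.$$

**Proof:** We may assume $\epsilon<1/2$. Let $\beta_y$ be the separator for $f_y$, and put $g(x,y)=\langle\phi(x),\beta_y\rangle\in[-1,1]$. With positive probability, a random projection to $r=O(d/\gamma^2)$ dimensions preserves all $4^d$ of these inner products to within $\gamma/2$ (Arriaga & Vempala, 1999). Multiplying the projected inner products by $2/\gamma$ gives a matrix $Q$ with
$$\operatorname{rank}Q\le r=O(d/\gamma^2),\qquad\Pr_{x,y}\bigl[1\le H(x,y)Q(x,y)\le3/\gamma\bigr]\ge1-\epsilon.\tag{6.1}$$
Apply Theorem 10 with $a=1/2-\epsilon$. ■

**Note 1:** The proof uses only the violation rate averaged over the parities. It therefore also covers kernels chosen at random independently of the target, with $\epsilon$ bounding the expected violation rate.

**Note 2:** Theorem 10 also applies directly to learning rules. Given $m$ sample points, an SVM outputs a function in the span of $1,K(\cdot,x_1),\dots,K(\cdot,x_m)$, and this span does not depend on the target. Fix a window $[\theta,U\theta]$ with $\theta>0$. On average over the parities, the fraction of examples with a correct prediction whose magnitude lies in this window is at most $1/2+O(\log(2U)\log(md)\log d/\sqrt d)$.

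When $\epsilon$ is small, we can add up many translates before any of them errs. This narrows the range of the scores at little cost in rank.

**Theorem 12** *If a kernel is $(\epsilon,\gamma)$-good for every parity on $d$ bits, and $2^{-d}\le\epsilon\le1/3$, then*
$$\log(2/\gamma)\ge c\,d^{1/4}\sqrt{\log(1/\epsilon)}.$$

**Proof:** Put $k=\log(2/\gamma)$ and $\kappa=\log(1/\epsilon)$. Take $g$ and $Q$ as in the previous proof. Theorem 10 with $a=1/6$ gives $k(k+\log d)\ge c\sqrt d$, which implies Wunderlich's bound $k\ge cd^{1/4}$. So $\log d=O(k)$, and we may assume $\kappa\ge30$.

By the Cauchy–Schwarz inequality and Parseval's identity,
$$\gamma(1-\epsilon)-\epsilon\le\mathbf E_{x,y}[H(x,y)g(x,y)]\le\Bigl(\mathbf E_y\bigl\|\mathbf E_x[f_y(x)\phi(x)]\bigr\|^2\Bigr)^{1/2}\le2^{-d/2}\le\sqrt\epsilon.$$
Hence $\gamma\le3\sqrt\epsilon$, and so $\kappa\le4k$.

Let $L$ be the largest integer with $8^L\le1/(10\epsilon)$. Then $L\ge\kappa/4$. Let $\xi$ be distributed as $H(x,y)Q(x,y)$ conditioned on lying in $[1,3/\gamma]$. Let $\xi_i$ be the sum of $8^i$ independent copies of $\xi$, and let $m_i$ be a median of $\xi_i$. A sum of eight positive terms is at least as large as each of them, so
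$$\Pr[\xi_i<m_{i-1}]\le2^{-8},\qquad\Pr[\xi_i\le m_{i+1}]^8\ge\tfrac12.$$
Thus $\Pr[m_{i-1}\le\xi_i\le m_{i+1}]\ge0.9$ for all $i\ge1$.

All the medians are at least 1. So the product of the ratios $m_{i+1}/m_{i-1}$ over $1\le i\le L-1$ is at most $m_Lm_{L-1}\le(3\cdot8^L/\gamma)^2$. For some such $i$, the ratio $U=m_{i+1}/m_{i-1}$ therefore satisfies
$$\log(2U)=O(1+k/L)=O(k/\kappa).$$

Let $Q'$ be the sum of $8^i$ independent random translates of $Q$, divided by $m_{i-1}$. At a fixed entry, all the summands satisfy the event in (6.1) with probability at least $0.9$. Conditioned on this, $H(x,y)Q'(x,y)$ is distributed as $\xi_i/m_{i-1}$. So for some choice of translates, $1\le H(x,y)Q'(x,y)\le U$ on at least a $0.81$ fraction of the entries.

The rank of $Q'$ is at most $r/\epsilon$, and $\log(rd/\epsilon)=O(k)$. Theorem 10 with $a=1/4$ now gives $k^2/\kappa\ge c\sqrt d$. ■

We next show that Theorem 11 is nearly tight. The construction is the classical voting polynomial for parity (Aspnes et al., 1994).

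**Theorem 13** *For every integer $1\le D\le\sqrt d$, the kernel $K(x,x')=\bigl((1+x\cdot x')/(d+1)\bigr)^D$ is $\bigl(\frac12-\frac D{11\sqrt d},\,(5d^2)^{-D}\bigr)$-good for every parity.*

**Proof:** The feature map is $\phi(x)=\bigl((1,x)/\sqrt{d+1}\bigr)^{\otimes D}$. Its constant coordinate handles $y=0$. For $y\neq0$, let $z=\sum_ix_iy_i$, and let $q_j=\Pr[\mathrm{Bin}(|y|-1,1/2)=j]$. Then $\Pr[z=j]=(q_{j-1}+q_j)/2$.

By Chebyshev's inequality, at least $3/4$ of the mass of $q$ lies on at most $3\sqrt d$ consecutive integers. These can be covered by at most $4\sqrt d/D$ sets of $D$ consecutive integers in $\{0,\dots,d-1\}$. One of these sets, $J$, has mass at least $3D/(16\sqrt d)$.

Let $p(z)=\pm\prod_{j\in J}(2z-2j-1)$, with the sign chosen so that $p$ agrees in sign with $(-1)^z$ at $z=\min J$. The sign of $p$ changes between $j$ and $j+1$ exactly when $j\in J$. Therefore
$$\mathbf E[(-1)^z\operatorname{sign}p(z)]=\sum_jq_j(-1)^j\,\frac{\operatorname{sign}p(j)-\operatorname{sign}p(j+1)}2=\sum_{j\in J}q_j.$$
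So $p$ has the correct sign with probability at least $1/2+3D/(32\sqrt d)$.

Each factor of $p$ is an odd integer, and is the inner product of $(1,x)$ with a vector of norm at most $3d$. On the correctly classified points, the margin is thus at least $(3d\sqrt{d+1})^{-D}\ge(5d^2)^{-D}$. ■

Fix any $b\ge3$. By Theorems 11 and 13, the least violation rate that a kernel can achieve for all parities at margin $d^{-b}$ lies between $1/2-O(\log^3d/\sqrt d)$ and $1/2-\Omega(1/\sqrt d)$.

Finally, Theorem 10 shows that similarity functions can escape this bound only by using a very small set of reasonable points.

**Corollary 14** *If a similarity function is $(\epsilon,\gamma,\tau)$-good for every parity on $d$ bits, then*
$$\epsilon\ge\frac12-\frac{C\log(2/\gamma)\,\log(d/(\gamma\tau))\,\log d}{\sqrt d}.$$

**Proof:** Let $R_y$ be the reasonable set for $f_y$. The score $\mathbf E_{x'}[f_y(x')K(x,x')\mid x'\in R_y]$ lies in $[-1,1]$. It is the mean, over uniform $x'$, of
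$$K(x,x')\cdot f_y(x')\Pr[x'\in R_y\mid x']/\Pr[R_y].$$
For fixed $x'$, this is a matrix in $(x,y)$ of rank at most one, with entries bounded by $1/\tau$. By Hoeffding's inequality, some $O(d/(\gamma\tau)^2)$ points $x'$ approximate all the scores to within $\gamma/2$. Conclude as in Theorem 11. ■

## 7 Conclusions

For parities, the separation between similarity functions and kernels survives when the hinge-loss is replaced by margin violations, even at violation rates tending to $1/2$. At inverse-polynomial margins we have determined the best possible advantage up to a factor $O(\log^3d)$.

Two questions remain open. At a fixed violation rate, the least possible $\log(1/\gamma)$ is still only known to lie between $\Omega(d^{1/4})$ and $O(\sqrt{d\log d})$. The loss in our argument is the factor $\log(2U)$ in Theorem 10. It would also be interesting to prove comparable bounds for every class of pairwise uncorrelated functions. Both (2.1) and Lemma 7 depend on the group structure of parities.

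## A The Cutoff Projection

We recall three standard facts. By Schur–Weyl duality, $(\mathbb C^m)^{\otimes t}$ is the orthogonal sum of isotypic components for $GL_m$. They are indexed by the partitions $\lambda_1\ge\dots\ge\lambda_m\ge0$ of $t$. The projections $\Pi_\lambda$ onto them have rational entries (Fulton & Harris, 1991).

(a) We have $\operatorname{rank}\Pi_\lambda\le(t+1)^{m^2}\binom t{\lambda_1,\dots,\lambda_m}$. The first factor bounds the number of semistandard tableaux, and the second bounds the number of standard tableaux. Estimates of this kind are familiar from spectrum estimation (Keyl & Werner, 2001).

(b) The irreducible representation indexed by $\lambda$ is a direct summand of a tensor product of $\lambda_1$ exterior powers of $\mathbb C^m$, one for each column of its diagram.

(c) Put $\nu_i=\lambda_i+m-i$. Let $\psi$ be a symmetric polynomial in $m$ variables of degree at most $L$. By the Harish-Chandra isomorphism, some central element of degree at most $L$ in the enveloping algebra of $\mathfrak{gl}_m$ acts as $\sum_\lambda\psi(\nu)\Pi_\lambda$ (Okounkov & Olshanski, 1998). Each element of $\mathfrak{gl}_m$ acts as a sum of operators on single tensor factors. So $\sum_\lambda\psi(\nu)\Pi_\lambda$ is a sum of operators that each act on at most $L$ factors.

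**Proof: (of Lemma 8)** Let $\Pi$ be the sum of the $\Pi_\lambda$ with $\nu_1\le h$. The entries of an exterior power of $G$ are minors of $G$, so part 2 follows from (b).

For large $t$, every omitted partition has $\lambda_1>h-m\ge2t/m$. By (a), $m^{-t}\operatorname{rank}(I-\Pi)$ is at most $(t+1)^{m^2}$ times the probability that a uniform word in $[m]^t$ contains the letter $1$ more than $2t/m$ times. For fixed $m$ this probability decays exponentially in $t$. This proves part 1.

For part 3, put $L=t/200$. On the nonnegative integers, Newton's forward-difference formula gives
$$\mathbf 1[v\le h]=\sum_{j\ge0}c_j\binom vj,\qquad\text{with }c_0=1\text{ and }c_1=\dots=c_h=0.$$
Define the symmetric polynomial
$$\psi(\nu)=\sum_{j_1+\dots+j_m\le L}\ \prod_{i=1}^mc_{j_i}\binom{\nu_i}{j_i}.$$
By (c), the operator $\sum_\lambda\psi(\nu)\Pi_\lambda$ has the required form $\sum_JZ_J$. Let $E=\Pi-\sum_\lambda\psi(\nu)\Pi_\lambda$.

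Without the restriction $j_1+\dots+j_m\le L$, the sum defining $\psi$ would equal $\prod_i\mathbf 1[\nu_i\le h]=\mathbf 1[\nu_1\le h]$. In a nonzero term, each $j_i$ is either zero or satisfies $h<j_i\le\nu_i$. So $E\Pi_\lambda\ne0$ only if
$$\sum_{i:\,\nu_i>h}\nu_i>L.$$

For large $t$ we have $\sum_i\nu_i\le2t$. Hence the indices with $\nu_i>h$ form an initial segment of length at most $2t/h=2m/\Gamma$. It follows that if $E\Pi_\lambda\ne0$, then the first $\lfloor2m/\Gamma\rfloor$ parts of $\lambda$ sum to more than $L-m^2$.

A uniform word in $[m]^t$ has more than $L-m^2$ of its letters among the first $\lfloor2m/\Gamma\rfloor$ with probability at most $2^t(2/\Gamma)^{L-m^2}$. By (a),
$$m^{-t}\operatorname{rank}E\le(t+1)^{m^2}\,2^{\,t-200000(L-m^2)}=2^{-999t+o(t)}\le2^{-800t}$$
for large $t$. ■
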